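# Multi-Agent Online Learning with Arbitrary Delays and Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents who repeatedly play an unknown continuous game and receive noisy feedback after private delays. For λ-variationally stable games, Zhou, Mertikopoulos, Bambos, Glynn and Tomlin proved convergence to Nash equilibrium under delays of order $t\log t$ without noise, and under bounded delays with noise. We remove the growth condition. A single uncoupled algorithm makes the sequence of play converge in probability to a Nash equilibrium whenever every delay is finite. The delays may be chosen adaptively, the noise may have infinite variance, and the feedback may consist of payoffs alone. Stability need not be strict, so all monotone games are covered. We also show that no uncoupled algorithm converges almost surely under all finite delays. Almost sure convergence returns as soon as any growth bound is known: for delayed mirror descent, we give the exact condition on step sizes, delays and noise moments, and we show that it can be met for every growth rate.

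*Key words:* multi-agent learning; delayed feedback; variational stability; mirror descent; stochastic approximation.

*MSC subject classification:* Primary 91A26; secondary 62L20, 68T05.

## 1. Introduction

In multi-agent online learning, each agent repeatedly chooses an action, observes something about its own reward, and adjusts. The rewards come from a fixed game that the agents do not know, and the basic question is whether play approaches a Nash equilibrium.

Feedback is often both noisy and late. A lone agent can respond to lateness by waiting. In a game this is not enough, because an agent does not know whether the others are waiting too. If agents stall in turn, they end up alternating best responses, which can cycle even in a strongly monotone game.

The usual remedy is a common step size that decays fast enough for the delays to become negligible. This requires a bound on their growth, and raises two questions. Can equilibrium be learned with no such bound? When a bound is available, how large may it be in the presence of noise?

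### 1.1. Related Work

Our starting point is the work of Zhou et al. [18], who introduced delayed mirror descent (DMD) for λ-variationally stable games. Their Theorem 5.1 gives convergence to the set of equilibria with exact gradients, under a condition that they verify for delays of order $t\log t$. Their Theorem 5.2 allows noise of bounded variance but requires bounded delays. They leave open substantially faster delay growth (Remark 5.1), and noise combined with unbounded asynchronous delays (Remark 5.3).

Later results on the actual sequence of play also restrict delay growth. Héliou et al. [10] prove almost sure convergence with payoff feedback in diagonally strictly concave games, for delays $o(t^a)$ with $a<1$. Huang and Hu [12] allow sublinear common delays or bounded heterogeneous ones.

Other results concern averaged play. Bistritz et al. [2] obtain weighted ergodic convergence to coarse correlated equilibria for delays of order $t\log t$, up to iterated logarithms. Esposito et al. [6] allow arbitrary unknown delays in zero-sum games with exact gradients. Their bound on the duality gap vanishes when the number of outstanding gradients is sublinear, and for private delays their players tell each other which rounds they have received.

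Outside games, Zhou et al. [19] handle polynomial delays for a single objective. Redder et al. [16] treat distributed stochastic approximation under a moment condition on the delays. In both models every update carries fresh noise, whereas DMD may reuse one noisy sample for a long time. Without delays, Nguyen et al. [15] match $p$-th noise moments with $p$-th power summable step sizes. Theorem 5.1 below is a delayed counterpart of that condition.

### 1.2. Our Contributions

Our main result, Theorem 4.1, assumes nothing about the delays except that they are finite. The algorithm uses timestamps and the round counter. It needs no messages, no shared randomness, and no knowledge of the number of players or of any constant of the problem. Its key step is a variance test by which a player certifies that a gradient is correct *whatever the lagging players later decide*.

The sequence of play in Theorem 4.1 converges in probability, and almost surely outside a set of rounds of density zero. This is weaker than the almost sure convergence in [18], and Theorem 5.2 shows that the weakening is unavoidable.

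When a growth bound is known, DMD itself converges almost surely. Theorem 5.1 gives a necessary and sufficient condition, and Corollary 5.1 meets it for every growth rate. This answers both questions of [18].

Several ingredients are borrowed. Simulating a synchronous method in an asynchronous system is the idea of a synchronizer [1], although synchronizers exchange messages. The method we simulate is extragradient [13]. Rare experimentation is a standard device in uncoupled learning [8]. Polynomial extrapolation in a participation probability is used in causal inference by Cortez et al. [5]. The analysis of DMD uses the Fenchel coupling of [14, 18], and the lower bound adapts the locking-sequence argument of Blum and Blum [3].

## 2. Problem Setup

### 2.1. Continuous Games

**Definition 2.1.** A continuous game has players $i=1,\dots,N$, nonempty compact convex action sets $\mathcal X_i\subset\mathbb R^{D_i}$, and continuous rewards $u_i$ on $\mathcal X=\prod_i\mathcal X_i$. Each partial gradient $v_i=\nabla_{x_i}u_i$ exists and is Lipschitz on $\mathcal X$.

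We write $v=(v_1,\dots,v_N)$, $D=\sum_iD_i$, and $\mathcal X^*$ for the set of Nash equilibria. The Euclidean norm is $|\cdot|$, and $P_i$ is the Euclidean projection onto $\mathcal X_i$. For $\lambda\in\mathbb R^N_{++}$, let $\langle x,y\rangle_\lambda=\sum_i\lambda_i\langle x_i,y_i\rangle$, with norm $\|\cdot\|_\lambda$.

### 2.2. Delays and Noise

In round $s=0,1,\dots$ the players choose $X^s\in\mathcal X$. This generates the signal
$$\tilde v_i^s=v_i(X^s)+\xi_i^{s+1},$$
which reaches player $i$ at the end of round $s+d_i^s-1$. The delay $d_i^s$ is a finite positive integer. Players observe neither the actions nor the delays of others.

Let $\mathcal F^t$ contain everything up to and including the choice of $X^t$. Each random draw made by a player is independent of the past and of the other players' draws.

**Assumption 2.1.** For some $p>1$ and $\sigma<\infty$, almost surely and for all $t$,
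$$\mathbb E[\xi^{t+1}\mid\mathcal F^t]=0,\qquad \mathbb E\big[|\xi^{t+1}|^p\mid\mathcal F^t\big]\le\sigma^p .$$

In Section 4, arrivals may be decided by an adversary who sees the whole past, including the signals in transit. In Section 5 the delays are deterministic.

We will use the von Bahr–Esseen inequality [17]: for real martingale differences $\Delta_j$ and $1\le p\le2$,
$$\mathbb E\Big|\sum_{j\le m}\Delta_j\Big|^p\le2\sum_{j\le m}\mathbb E|\Delta_j|^p.\tag{2.1}$$

## 3. Weak λ-Variational Stability

Call $x^*\in\mathcal X$ *stationary* if $\langle v_i(x^*),x_i-x_i^*\rangle\le0$ for all $i$ and all $x_i\in\mathcal X_i$. Consider the inequality
$$\langle v(x),x-x^*\rangle_\lambda\le0\qquad\text{for all }x\in\mathcal X.\tag{3.1}$$

**Definition 3.1.** A game is *λ-variationally stable* [18] if $\mathcal X^*\neq\emptyset$ and every $x^*\in\mathcal X^*$ satisfies (3.1), with equality exactly when $x\in\mathcal X^*$. It is *weakly λ-stable* if every stationary point satisfies (3.1).

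The second notion is a weighted form of the non-strict stability used, for example, in [11].

**Lemma 3.1.** *Every λ-variationally stable game is weakly λ-stable. In a weakly λ-stable game, $\mathcal X^*$ is nonempty and equals the set of stationary points.*

*Proof.* In a λ-variationally stable game, a stationary point $\bar x$ has $\langle v(\bar x),\bar x-x^*\rangle_\lambda\ge0$ for $x^*\in\mathcal X^*$. Equality therefore holds in (3.1), so $\bar x\in\mathcal X^*$. This proves the first claim.

Stationary points exist by Brouwer's theorem, applied to $x\mapsto(P_i(x_i+v_i(x)))_i$, and every equilibrium is stationary. Conversely, (3.1) shows that $u_i$ is non-increasing along every segment that leaves $x^*$ and changes only player $i$'s action. So a point satisfying (3.1) is an equilibrium. ∎

**Example 3.1.** Monotone and pseudo-monotone games are weakly $\mathbf 1$-stable. They need not be variationally stable. For $u_1=-u_2=x_1x_2$ on $[-1,1]^2$, the only equilibrium is $0$, and $\langle v(x),x\rangle_\lambda=(\lambda_1-\lambda_2)x_1x_2$ vanishes on both axes.

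## 4. Multi-Agent Certified Extragradient under Arbitrary Delays

### 4.1. Certified Extragradient on Continuous Games

Each player builds, at its own pace, its coordinates $z_i^0,z_i^1,\dots$ of one extragradient sequence. To compute $z_i^{k+1}$ it needs $v_i(z^k)$, but some coordinates of $z^k$ may not exist yet.

The players therefore hold recurring *trials* for each level $k$. In a level-$k$ trial, those who have computed their coordinate of $z^k$ probe with it, and the others probe with random actions. If player $i$'s gradient has almost no variance under these probes, then the missing coordinates hardly affect it, and the player can proceed. Probes are made rarely, and the effect of everyone probing at once is recovered by extrapolation.

Formally, time is divided into trials $n=1,2,\dots$. The level $\kappa(n)$ of trial $n$ is the exponent of $2$ in $n$, so each level occurs infinitely often. Trial $n$ has segments $l=0,\dots,n$, each consisting of $m_n=2^{n^2}$ pairs of consecutive rounds. Put
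$$q_{n,l}=\frac l{n^2},\qquad c_{n,l}=\prod_{0\le r\le n,\ r\ne l}\frac{n^2-r}{l-r}.$$
Then $|c_{n,l}|\le n^{2n}$, and Lagrange's formula gives
$$\sum_lc_{n,l}\,Q(q_{n,l})=Q(1)\quad\text{for every polynomial $Q$ of degree at most }n.\tag{4.1}$$

Let $\tilde v_i,\tilde v_i'$ be the two signals generated in a pair, and let $\operatorname{avg}_l$ denote the average over the pairs of segment $l$. Once all its signals from trial $n$ have arrived, player $i$ computes
$$\hat\mu_{i,n}=\sum_lc_{n,l}\operatorname{avg}_l\tilde v_i,\qquad
\hat s_{i,n}=\sum_lc_{n,l}\operatorname{avg}_l\langle\tilde v_i,\tilde v_i'\rangle-|\hat\mu_{i,n}|^2 .$$
From then on, the trial is *certified* for player $i$ if $\hat s_{i,n}\le2^{-n}$. Let $\gamma_j=(j+1)^{-1/2}$.

**Algorithm 1** (Certified Extragradient, player $i$). Choose $z_i^0\in\mathcal X_i$ and set $k_i=0$. In each trial $n$:

1. Let $k=k_i$ and $j=\lfloor k/2\rfloor$. If some earlier trial of level $k$ is certified, take the earliest one, $n'$. Set
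$$g_i^k=\hat\mu_{i,n'},\qquad z_i^{k+1}=P_i\big(z_i^{2j}+\gamma_jg_i^k\big),$$
and increase $k_i$ by one.
2. For each pair of rounds in segment $l$, select an action and play it in both rounds.
   - With probability $1-q_{n,l}$, select the *incumbent* $z_i^{k_i}$.
   - Otherwise *probe*: select $z_i^{\kappa(n)}$ if $k_i\ge\kappa(n)$, and a uniformly random point of $\mathcal X_i$ if $k_i<\kappa(n)$.

Uniform means with respect to volume in the affine hull of $\mathcal X_i$. We write $\bar X^t$ for the profile of incumbents in round $t$.

**Payoff feedback.** Suppose that player $i$ instead receives, with delay, only a value $\tilde u_i$ equal to its reward plus noise satisfying Assumption 2.1. Suppose also that $\mathcal X_i$ contains a ball with center $o_i$ and radius $r_i>0$. We then use the one-point estimator of [7, 4]. Having selected $Z_i$ in trial $n$, the player draws a fresh uniform unit vector $\zeta_i$ in each round and plays
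$$(1-3^{-n})Z_i+3^{-n}(o_i+r_i\zeta_i).$$
Its signal for that round is $\tilde v_i=3^n(D_i/r_i)\,\tilde u_i\,\zeta_i$.

### 4.2. Convergence to Nash under Arbitrary Delays and Noise

**Theorem 4.1.** *Let the game be weakly λ-stable, let Assumption 2.1 hold, and let the delays be finite but otherwise arbitrary. If all players follow Algorithm 1, with gradient or payoff feedback, then there is a random Nash equilibrium $X^\infty$ such that:*

1. *$\bar X^t\to X^\infty$ almost surely;*
2. *$X^t\to X^\infty$ in probability;*
3. *almost surely, $X^t\to X^\infty$ along a set of rounds of density one.*

**Remark 4.1.** The proof, in Appendix A, has five steps.

1. In all late trials, $\hat\mu_{i,n}$ and $\hat s_{i,n}$ accurately estimate the mean and variance that $v_i$ would have if everyone probed.
2. No player waits forever, because at the lowest unfinished level this variance is zero.
3. Certified gradients are accurate: $\sum_k|g^k-v(z^k)|<\infty$.
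4. Hence $(z^k)$ is an extragradient sequence with summable errors, and it converges to one equilibrium.
5. The incumbents share this limit, however far apart the players' levels are, and probes become rare.

**Remark 4.2.** The trials can be confined to any agreed infinite set $S$ of rounds, with incumbents played elsewhere. The same proof then gives almost sure convergence along all rounds outside $S$. The exceptional set can thus be as sparse as desired. By Theorem 5.2, it cannot be finite.

**Remark 4.3.** Timestamps are necessary against adaptive delays. Take one player on $[-1,1]$ with reward $\pm x/2$, and independent signals in $\{-1,1\}$ with mean $\pm1/2$. In round $K+8j$, the adversary releases the oldest undelivered signal equal to $(-1)^j$. If there is none, it releases everything and stops delaying. Almost surely, all delays are finite.

For large $K$, the strong law shows that in each game the adversary has a positive probability of never running out. This event is independent of the player's randomization. On it, the unstamped feedback is the same in both games, although the optimal actions are $1$ and $-1$.

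## 5. Multi-Agent Delayed Mirror Descent under Unbounded Delays and Noise

We now ask for almost sure convergence along all rounds.

### 5.1. Delayed Mirror Descent

Let $h_i$ be continuous and strongly convex on $\mathcal X_i$, with conjugate $h_i^*$. Define the mirror map $C=(C_i)_i$ and the λ-Fenchel coupling by
$$C_i(y_i)=\arg\max_{x_i\in\mathcal X_i}\{\langle y_i,x_i\rangle-h_i(x_i)\},\qquad
F(x,y)=\sum_i\lambda_i\big(h_i(x_i)+h_i^*(y_i)-\langle y_i,x_i\rangle\big).$$
It is standard that $C_i=\nabla h_i^*$ is Lipschitz and that $F(x,y)\ge c|C(y)-x|^2$ for some $c>0$; see [18, Lemma 4.1] and [14]. As in [18], the mirror map is assumed to be *regular*: $C(y^n)\to x$ implies $F(x,y^n)\to0$.

Let $\tilde{\mathcal G}_i^t$ be the set of rounds whose signals form the most recent nonempty batch that player $i$ has received by the end of round $t$.

**Algorithm 2** (DMD, from [18]). Starting from any $Y_i^0$, set
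$$X_i^t=C_i(Y_i^t),\qquad Y_i^{t+1}=Y_i^t+\frac{\alpha^t}{|\tilde{\mathcal G}_i^t|}\sum_{s\in\tilde{\mathcal G}_i^t}\tilde v_i^s .$$
No update is made before the first arrival. Timestamps are not used.

### 5.2. The Exact Delay Condition

**Definition 5.1.** An *envelope* is a non-decreasing map $f:\mathbb N\to\mathbb N$ with $f(t)>t$. The delays *obey* $f$ if $s+d_i^s\le f(s)$ for all $i$ and all sufficiently large $s$.

**Theorem 5.1.** *Fix $p>1$, an envelope $f$, and positive non-increasing step sizes with $\sum_t\alpha^t=\infty$. The following are equivalent.*

*(a) The step sizes satisfy*
$$\sum_t\alpha^t\Big(\sum_{s=t}^{f(t)-1}\alpha^s\Big)^{p-1}<\infty.\tag{5.1}$$

*(b) Under DMD, $\operatorname{dist}(X^t,\mathcal X^*)\to0$ almost surely for every λ-variationally stable game, every regular mirror map, every noise satisfying Assumption 2.1 with exponent $p$, and all deterministic delays obeying $f$.*

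*If (a) holds and $p\le2$, then $X^t$ converges almost surely to a single, possibly random, equilibrium.*

For bounded delays and $p=2$, condition (5.1) is square summability, which recovers [18, Theorem 5.2].

**Remark 5.1.** The proof, in Appendix B, cuts time into epochs by iterating $f$.

1. Condition (5.1) says that the total step sizes of the epochs are $p$-th power summable.
2. An epoch uses only signals generated in it or in the two preceding epochs. The noise sums of every third epoch are therefore martingale differences, despite the reuse of samples.
3. For $p\le2$, the Fenchel coupling decreases up to a convergent series.
4. For $p>2$, it decreases over blocks of epochs until it is small.
5. If (5.1) fails, reused samples displace the iterate by a constant amount infinitely often.

**Corollary 5.1.**

1. *For every envelope $f$, one step-size sequence makes DMD converge almost surely to a Nash equilibrium in every λ-variationally stable game, for every $p>1$ and all delays obeying $f$.*
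2. *The sequence with $\alpha^t=1/(t\log t\log\log t)$ for large $t$ does so for all polynomially bounded delays.*

*Proof.* Assumption 2.1 remains true when $p$ is lowered, so take $p\le2$.

For part 1, replace $f(t)$ by $\max\{f(t),2t+1\}$, and put $t_0=0$ and $t_{k+1}=f(t_k)$. The lengths $t_{k+1}-t_k$ increase. Hence the sequence
$$\alpha^t=\frac1{(k+1)(t_{k+1}-t_k)}\qquad(t_k\le t<t_{k+1})$$
is non-increasing, and its sum over the $k$-th epoch is $1/(k+1)$. Condition (5.1) follows from Step 1 of Appendix B.

For part 2, take $f(t)=(t+1)^a$ for a large integer $a$. The inner sum in (5.1) is $O(1/\log\log t)$, and $\sum_t1/(t\log t\,(\log\log t)^p)<\infty$. ∎

**Remark 5.2.** Part 2 proves the conjecture in [18, Remark 5.3], with the step size proposed in that paper and for much larger delays.

On the other hand, the noiseless condition of [18, Assumption 5.1], namely $\sum_{s=\min\tilde{\mathcal G}_i^t}^t\alpha^s\to0$, is not sufficient under noise. Take $\alpha^t=1/t$ and $f(t)=t+\lceil t/\log t\rceil$ for large $t$. The inner sum in (5.1) is asymptotic to $1/\log t$. The noiseless condition then holds by Step 2 of Appendix B, but (5.1) fails for $p=2$.

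### 5.3. Failure of Almost Sure Convergence without an Envelope

An *uncoupled rule* specifies each $X_i^t$ as a measurable function of a random seed and of the signals that player $i$ received before round $t$, with their timestamps and arrival rounds. The seed is independent of the noise and may be shared. Algorithms 1 and 2 are uncoupled rules.

Take two players with actions in $[-1,1]$ and independent standard Gaussian noise. Let $\varphi(z)=\max\{-1,\min\{1,3z/2\}\}$, and define three games by their gradients:
$$G^{b}\ (b=\pm1):\quad v_i=b-x_i,\qquad\qquad G^0:\quad v_1=\varphi(x_2)-x_1,\quad v_2=-\varphi(x_1)-x_2 .$$
The difference quotients of $\varphi$ lie in $[0,3/2]$. Hence all three games satisfy
$$\langle v(x)-v(x'),x-x'\rangle\le-\tfrac14|x-x'|^2.$$
They are strongly monotone, and so $\mathbf 1$-variationally stable. The unique equilibrium is $(b,b)$ in $G^b$ and $0$ in $G^0$.

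**Theorem 5.2.** *Suppose that an uncoupled rule converges almost surely to equilibrium in $G^{1}$ and $G^{-1}$ under all deterministic finite delays. Then there are deterministic finite delays for which, in $G^0$,*
$$\mathbb P\big(\max_i|X_i^t|\ge2/3\text{ for all large }t\big)>0 .$$
*In particular, no uncoupled rule converges almost surely in all three games under all finite delays.*

**Remark 5.3.** The proof, in Appendix C, has two steps.

1. A player who must converge almost surely can be brought to a state in which it stays near its optimum forever if feedback stops.
2. Such a player sits on a flat piece of $\varphi$, so its opponent faces $G^{1}$ or $G^{-1}$. Alternating the two roles produces a cycle.

## 6. Discussion and Future Work

In variationally stable games with noisy feedback, finite delays suffice for convergence in probability. Any known growth bound suffices for almost sure convergence, and finiteness alone does not.

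The results are asymptotic. The trials of Algorithm 1 are long because they must work for every $N$, $D$ and $p$, and we claim no useful rate. It would be valuable to determine the best rate in terms of completed feedback round trips. We also do not know whether Theorem 4.1 holds without timestamps when the delays are deterministic.

## Appendix. Proofs

Below, $c$ and the constants in $O(\cdot)$ are deterministic and may change from line to line.

### A. Proof of Theorem 4.1

By Jensen's inequality, we may assume that $p\le2$.

**Step 1: estimation.** Both kinds of feedback have the following property. In each round of trial $n$, given the past and the joint action $Z$ selected for the current pair, the signal has mean $v^n(Z)$ and $L^p$ norm $O(3^n)$. Here $v^n$ is a deterministic function with $\sup|v^n-v|=O(3^{-n})$.

For gradient feedback this holds with $v^n=v$. For payoff feedback, the divergence theorem gives
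$$\mathbb E\big[(D_i/\rho)\,\psi(a+\rho\zeta_i)\,\zeta_i\big]=\mathbb E\,\nabla\psi(a+\rho\eta),$$
where $\psi$ is $C^1$ and $\eta$ is uniform in the unit ball. Apply this to $u_i$ in its own variable, with $\rho=3^{-n}r_i$, and then average over the other players' unit vectors. It follows that $v_i^n(Z)$ is an average of $v_i$ over points within $O(3^{-n})$ of $Z$. The moment bound holds because $u_i$ is bounded.

Conditioning successively on the two rounds of a pair, we find that $\langle\tilde v_i,\tilde v_i'\rangle$ has conditional mean $|v_i^n(Z)|^2$ and $L^p$ norm $O(9^n)$.

Now fix the history up to and including the update at the start of trial $n$. Let $\bar x_j$ be player $j$'s incumbent, and let $\nu_{n,j}$ be the law of its probe. Neither changes during the trial, whatever feedback arrives. Put
$$\nu_n=\bigotimes_j\nu_{n,j},\qquad\mu_{i,n}=\int v_i\,d\nu_n,\qquad s_{i,n}=\int|v_i-\mu_{i,n}|^2\,d\nu_n .$$
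For a bounded measurable function $\phi$, the expression
$$Q_\phi(q)=\int\phi\;d\bigotimes_j\big((1-q)\delta_{\bar x_j}+q\,\nu_{n,j}\big)$$
is a polynomial in $q$ of degree at most $N$, and $Q_\phi(1)=\int\phi\,d\nu_n$.

Along the pairs of segment $l$, the variables
$$\tilde v_i-Q_{v_i^n}(q_{n,l})\qquad\text{and}\qquad\langle\tilde v_i,\tilde v_i'\rangle-Q_{|v_i^n|^2}(q_{n,l})$$
are martingale differences. By (2.1), applied to each coordinate, their averages have $L^p$ norm $O(9^nm_n^{-(1-1/p)})$.

For $n\ge N$, identity (4.1) therefore shows that the two weighted sums in the definitions of $\hat\mu_{i,n}$ and $\hat s_{i,n}$ estimate $\int v_i^n\,d\nu_n$ and $\int|v_i^n|^2\,d\nu_n$ with expected absolute error
$$O\big((n+1)\,n^{2n}\,9^n\,2^{-n^2(1-1/p)}\big).$$
This remains summable after multiplication by $3^n$. By Markov's inequality and the Borel–Cantelli lemma, both errors are eventually at most $3^{-n}$. Since $v$ is bounded and $\sup|v^n-v|=O(3^{-n})$, almost surely
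$$|\hat\mu_{i,n}-\mu_{i,n}|+|\hat s_{i,n}-s_{i,n}|\le2^{-n}\quad\text{for all $i$ and all large }n.\tag{A.1}$$
Steps 2–4 are carried out on a fixed sample path satisfying (A.1).

**Step 2: no player waits forever.** Suppose that the smallest limit of the counters $k_1,\dots,k_N$ is a finite number $k$, attained by player $i$. Eventually $k_i=k$ and $k_j\ge k$ for all $j$.

In every later trial $n$ of level $k$, the measure $\nu_n$ is a point mass, so $s_{i,n}=0$. By (A.1), some such trial has $\hat s_{i,n}\le2^{-n}$. Its finitely many signals arrive in finite time, and player $i$ then increases $k_i$. This is a contradiction.

Hence all counters tend to infinity, and the full profiles $z^k$ and $g^k$ are defined for every $k$.

**Step 3: certified gradients are accurate.** Suppose that $g_i^k=\hat\mu_{i,n}$, where $n$ is large enough for (A.1). Then $s_{i,n}\le2^{1-n}$.

The measure $\nu_n$ is uniform on a product set $K$ whose $j$-th factor is either $\{z_j^k\}$ or $\mathcal X_j$. Thus $z^k\in K$, regardless of when or how its remaining coordinates were computed. For $0<\rho\le1$, the set
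$$K_\rho=(1-\rho)z^k+\rho K\subset K$$
has $\nu_n$-measure at least $\rho^D$. It therefore contains a point $x$ with $|v_i(x)-\mu_{i,n}|^2\le\rho^{-D}2^{1-n}$. Also $|v_i(x)-v_i(z^k)|\le c\rho$, by Lipschitz continuity. Taking $\rho=n^{-2}$ gives
$$|g_i^k-v_i(z^k)|\le2^{-n}+n^D2^{(1-n)/2}+cn^{-2}.$$
The right side is summable in $n$, and different levels use different trials. The finitely many early trials contribute a finite amount. Hence
$$\sum_k|g^k-v(z^k)|<\infty.\tag{A.2}$$

**Step 4: convergence of $(z^k)$.** In this step all norms and inner products are λ-weighted. Since $\mathcal X$ is a product, $P=(P_i)_i$ is also the projection for this norm. Let $L$ be the corresponding Lipschitz constant of $v$.

Put $x^j=z^{2j}$, and define the exact extragradient step from $x^j$ by
$$a^j=P(x^j+\gamma_jv(x^j)),\qquad b^j=P(x^j+\gamma_jv(a^j)).$$
Since $P$ is nonexpansive and $\gamma_j\le1$,
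$$\|x^{j+1}-b^j\|\le\|g^{2j+1}-v(z^{2j+1})\|+L\|g^{2j}-v(z^{2j})\|=:\varepsilon_j,$$
and $\sum_j\varepsilon_j<\infty$ by (A.2).

Fix $x^*\in\mathcal X^*$ and omit the index $j$. The optimality conditions of the two projections give
$$\|b-x^*\|^2\le\|x-x^*\|^2-\|b-x\|^2+2\gamma\langle v(a),b-x^*\rangle,$$
$$2\gamma\langle v(x),b-a\rangle\le\|b-x\|^2-\|a-x\|^2-\|b-a\|^2 .$$
By (3.1), $\langle v(a),a-x^*\rangle\le0$. Moreover,
$$2\gamma\langle v(a)-v(x),b-a\rangle\le\gamma^2L^2\|a-x\|^2+\|b-a\|^2 .$$
Combining these inequalities and using the boundedness of $\mathcal X$, we obtain
$$\|x^{j+1}-x^*\|^2\le\|x^j-x^*\|^2-(1-\gamma_j^2L^2)\|a^j-x^j\|^2+c\,\varepsilon_j .$$
Since $\gamma_j\to0$, the sequence $\|x^j-x^*\|$ converges for every $x^*\in\mathcal X^*$, and $\sum_j\|a^j-x^j\|^2<\infty$.

Because $\sum_j\gamma_j^2=\infty$, there is a subsequence along which $\|a^j-x^j\|/\gamma_j\to0$ and $x^j$ tends to a point $X^\infty$. For every $x\in\mathcal X$,
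$$\langle v(x^j),x-a^j\rangle\le\gamma_j^{-1}\langle a^j-x^j,x-a^j\rangle .$$
Passing to the limit shows that $X^\infty$ is stationary, so $X^\infty\in\mathcal X^*$ by Lemma 3.1. Then $\|x^j-X^\infty\|$ converges, and its limit must be $0$. Finally, $\|z^{2j+1}-x^j\|\le\gamma_j\|g^{2j}\|\to0$. Hence $z^k\to X^\infty$.

**Step 5: the actual play.** Player $i$'s incumbent is $z_i^{k_i}$ with $k_i\to\infty$, so $\bar X^t\to X^\infty$ almost surely.

In a round of trial $n$, the probability that anyone probes is at most $N/n$. If nobody probes, then $|X^t-\bar X^t|=O(3^{-n})$. This gives convergence in probability.

The events that someone probes are independent across pairs, and their probabilities tend to zero. By the strong law for bounded independent variables, the rounds with a probe almost surely have density zero. ∎

### B. Proof of Theorem 5.1

Put $t_0=0$ and $t_{k+1}=f(t_k)$. Define the epochs $E_k=\{t_k,\dots,t_{k+1}-1\}$ and their weights $w_k=\sum_{t\in E_k}\alpha^t$. Then $\sum_kw_k=\infty$.

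**Step 1: (5.1) is equivalent to $\sum_kw_k^p<\infty$.** For $t\in E_k$ we have $t_{k+1}\le f(t)\le t_{k+2}$. The inner sum in (5.1) therefore lies between $\sum_{s=t}^{t_{k+1}-1}\alpha^s$ and $w_k+w_{k+1}$. So the contribution of $E_k$ to (5.1) lies between
$$\int_0^{w_k}r^{p-1}\,dr=\frac{w_k^p}p\qquad\text{and}\qquad(w_k+w_{k+1})^p .$$

Steps 2–4 assume that $\sum_kw_k^p<\infty$.

**Step 2: the recursion over epochs.** For large $k$, every signal from a round $s\le t_{k-2}$ arrives before round $t_{k-1}$. The signal from round $t_{k-1}$ arrives during $E_{k-1}$. Consequently,
$$\tilde{\mathcal G}_i^t\subset(t_{k-2},t]\qquad\text{for all }t\in E_k.\tag{B.1}$$

Write $y_k=Y^{t_k}$ and $x_k=X^{t_k}$, and let
$$J_k=\sum_{t=t_{k-2}}^{t_{k+1}-1}|Y^{t+1}-Y^t| .$$
The delays are deterministic, so Minkowski's inequality gives $\|J_k\|_{L^p}\le c(w_{k-2}+w_{k-1}+w_k)$. Hence $\sum_kJ_k^p<\infty$ almost surely. In particular $J_k\to0$, and it suffices to prove convergence along $(x_k)$.

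By (B.1), and since $v\circ C$ is bounded and Lipschitz,
$$y_{k+1}-y_k=w_kv(x_{k-2})+U_k+e_k,\qquad|e_k|\le c\,w_k\min\{1,J_k\},\tag{B.2}$$
where
$$U_{k,i}=\sum_{t\in E_k}\frac{\alpha^t}{|\tilde{\mathcal G}_i^t|}\sum_{s\in\tilde{\mathcal G}_i^t}\xi_i^{s+1}.$$
The variable $U_k$ is $\mathcal F^{t_{k+1}}$-measurable. By (B.1) and the conditional Minkowski inequality,
$$\mathbb E[U_k\mid\mathcal F^{t_{k-2}}]=0,\qquad\mathbb E\big[|U_k|^p\mid\mathcal F^{t_{k-2}}\big]\le c\,w_k^p.\tag{B.3}$$
Thus, within each residue class of $k$ modulo $3$, both $U_k$ and $\langle U_k,x_{k-2}\rangle_\lambda$ are martingale differences.

We will also use the following consequence of $C_i=\nabla h_i^*$:
$$F(x^*,y+\Delta)-F(x^*,y)=\int_0^1\langle\Delta,C(y+\tau\Delta)-x^*\rangle_\lambda\,d\tau.\tag{B.4}$$
For $x^*\in\mathcal X^*$, let $\Gamma(x,x^*)=-\langle v(x),x-x^*\rangle_\lambda$. It is nonnegative, and it vanishes only when $x\in\mathcal X^*$.

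**Step 3: the case $p\le2$.** Here $\min\{1,J\}\le J^{p-1}$ and $wJ^{p-1}\le w^p+J^p$. So (B.2) and (B.4) give, uniformly in $x^*\in\mathcal X^*$,
$$F(x^*,y_{k+1})-F(x^*,y_k)=-w_k\Gamma(x_{k-2},x^*)+\langle U_k,x_{k-2}-x^*\rangle_\lambda+O(J_k^p+w_k^p).$$

By (B.3) and (2.1), each of the series $\sum_kU_k$ and $\sum_k\langle U_k,x_{k-2}\rangle_\lambda$ splits into three $L^p$-bounded martingales. Both series therefore converge almost surely. On a single event of probability one, the last two terms in the display form convergent series for every $x^*$. Since $F\ge0$, on that event
$$\sum_kw_k\Gamma(x_{k-2},x^*)<\infty\quad\text{and}\quad F(x^*,y_k)\text{ converges,}\qquad\text{for every }x^*\in\mathcal X^* .$$

Fix one $x^*$. As $\sum_kw_k=\infty$, some subsequence of $(x_k)$ tends to a point $\bar x$ with $\Gamma(\bar x,x^*)=0$. Thus $\bar x\in\mathcal X^*$. By regularity, $F(\bar x,y_k)\to0$ along this subsequence, and hence along the whole sequence. It follows that $x_k\to\bar x$.

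**Step 4: the case $p>2$.** Fix a rational $\theta\in(0,1)$. Since $w_k\to0$, all late epochs can be grouped into consecutive blocks $B$ of total weight in $[\theta,2\theta]$. Let $M_B$ be the largest norm of a partial sum of the $U_k$, started at the beginning of $B$ and ending within $B$. We first show that $M_B\to0$ almost surely, using the truncation argument of Fuk and Nagaev.

Freedman's inequality [9] gives the following bound. Suppose that adapted increments are at most $b>0$, have nonpositive conditional means, and have conditional second moments summing to at most $V$. Then their partial sums reach $a>0$ with probability at most $(eV/(ab))^{a/b}$.

Let $\Delta_k$ be one coordinate of $\pm U_k$, with $k$ ranging over one residue class in $B$. Apply the bound to $\Delta_k\mathbf 1\{\Delta_k\le b\}$, with $b=a/(p-1)$ and $V=c\sum_{k\in B}w_k^2$. Together with Markov's inequality for the events $\{\Delta_k>b\}$, this gives
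$$\mathbb P\Big(\max_m\sum_{k\le m}\Delta_k\ge a\Big)\le c_a\sum_{k\in B}w_k^p+c_a\Big(\sum_{k\in B}w_k^2\Big)^{p-1}\le c_a'\sum_{k\in B}w_k^p .$$
The last step is Jensen's inequality in the form $(\sum w_k^2)^{p-1}\le(\sum w_k)^{p-2}\sum w_k^p$. These probabilities are summable over the blocks, so $M_B\to0$ by the Borel–Cantelli lemma.

Now let $H(y)=\min_{x^*\in\mathcal X^*}F(x^*,y)$. The minimum exists because $\mathcal X^*$ is compact, and $H$ is Lipschitz by (B.4). For each $\varepsilon>0$ there is a $\beta>0$ such that
$$H(y)\ge\varepsilon\quad\Longrightarrow\quad\Gamma(C(y),x^*)\ge\beta\ \text{ for all }x^*\in\mathcal X^*.\tag{B.5}$$
Otherwise, compactness would give a sequence with $H(y^n)\ge\varepsilon$ and $C(y^n)\to\bar x\in\mathcal X^*$, contradicting regularity.

Consider a block $B=\{m,\dots,m'-1\}$ of weight $\omega$. By (B.2), $|y_k-y_m|\le c\theta+o(1)$ for $m\le k\le m'$, where $o(1)$ refers to $m\to\infty$. Since $J_k\to0$, also $|x_{k-2}-x_m|\le c\theta+o(1)$. Summing (B.2) over the block gives
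$$y_{m'}-y_m=\omega v(x_m)+O(\theta^2)+o(1).$$
Apply (B.4) with the $x^*$ that attains $H(y_m)$. If $H(y_m)\ge\varepsilon$, then (B.5) yields
$$H(y_{m'})\le H(y_m)-\beta\theta+c\theta^2+o(1).$$

For small $\theta$, every late block that starts with $H\ge\varepsilon$ therefore lowers $H$ by at least $\beta\theta/2$. Within any late block, $H$ changes by at most $c\theta$. Hence $\limsup_kH(y_k)\le\varepsilon+2c\theta$. Letting $\theta$ and then $\varepsilon$ tend to zero gives $H(y_k)\to0$, and so $\operatorname{dist}(x_k,\mathcal X^*)\to0$.

**Step 5: necessity.** Suppose that $\sum_kw_k^p=\infty$. Take one player on $[-1,1]$, with $u(x)=-x^2/2$ and $h(x)=x^2/2$. Then $\mathcal X^*=\{0\}$, and $C$ is the projection onto $[-1,1]$, which is regular.

Deliver the signal of round $t_k$ at once, and deliver all other signals of $E_k$ in round $t_{k+1}-1$. These delays obey $f$. DMD uses the signal of round $t_k$ alone in all rounds of $E_k$ but the last, or in the only round if $|E_k|=1$. Since $\alpha^t$ is non-increasing, these rounds have total weight $\omega_k\ge w_k/2$.

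Let $R_k=1+2/\omega_k$. Choose independent noise that vanishes except in the rounds $t_k$. In round $t_k$, let it equal $R_k$ or $-R_k$ with probability $R_k^{-p}/2$ each, and $0$ otherwise. Assumption 2.1 holds with $\sigma=1$, and
$$\sum_kR_k^{-p}=\sum_k\Big(\frac{\omega_k}{\omega_k+2}\Big)^p=\infty.$$
By the second Borel–Cantelli lemma, the noise is almost surely nonzero infinitely often. Each time, $Y^t$ moves by at least $\omega_k(R_k-1)=2$ within the epoch. But $X^t\to0$ would force $Y^t\to0$. So (b) fails. ∎

### C. Proof of Theorem 5.2

A *plan of length $T$* is a deterministic specification of the arrivals in rounds before $T$. After such a plan, the *idle path* of player $i$ is the sequence of actions it would take in rounds $t\ge T$ if it received nothing more. The player is *parked at* $b\in\{-1,1\}$ if every action $x$ on its idle path satisfies $bx\ge2/3$. This event is determined by the seed and the signals of rounds before $T$.

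**Step 1: parking one player.** Fix a plan of length $T$, a player $i$, a sign $b$, and $\varepsilon>0$. Consider the *hybrid process*, in which the game is $G^0$ before round $T$ and $G^b$ from round $T$ on. We claim that the plan has an extension, of some length $T'>T$, with these properties:

- player $i$ receives all its outstanding signals in round $T$;
- the other player receives nothing in rounds $T,\dots,T'-1$;
- in the hybrid process, player $i$ is then parked at $b$ with probability at least $1-\varepsilon$.

First take any finite delays that extend the plan. Given the seed and the earlier signals, each signal vector is Gaussian with identity covariance. These conditional laws agree in the hybrid process and in $G^b$ from round $T$ on, and they have positive densities before round $T$. The two laws of the seed and the whole signal sequence are therefore mutually absolutely continuous. By hypothesis, it follows that
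$$X_i^t\to b\quad\text{almost surely in the hybrid process.}\tag{C.1}$$
Note also that in this process, player $i$'s actions do not depend on the other player's arrivals from round $T$ on.

Suppose that the claim is false. Deliver all of player $i$'s outstanding signals in round $T$, and set $T_1=T+1$. Assume that its arrivals have been fixed before round $T_j$. With probability greater than $\varepsilon$ the player is not parked at $b$. So there is a finite $T_j'\ge T_j$ such that, with probability greater than $\varepsilon$, its idle path violates $bx\ge2/3$ in some round of $[T_j,T_j']$. Deliver nothing to the player in rounds $T_j,\dots,T_j'-1$, deliver everything outstanding in round $T_j'$, and set $T_{j+1}=T_j'+1$.

This defines finite delays for player $i$. Complete the other player's arrivals in any way that makes its delays finite. By the reverse Fatou lemma, $bX_i^t<2/3$ infinitely often with probability at least $\varepsilon$. This contradicts (C.1) and proves the claim.

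**Step 2: alternation.** Apply Step 1 to the empty plan, with $i=2$, $b=1$ and $\varepsilon=1/2$. This gives a plan after which player 2 is parked at $1$ with positive probability in $G^1$. The laws of the seed and finitely many signals in $G^1$ and $G^0$ are mutually absolutely continuous. So the same event has some probability $\pi>0$ in $G^0$.

In $G^0$, while player 2 is parked at $b$ and receives nothing, player 1 has gradient $b-x_1$. While player 1 is parked at $b$ and receives nothing, player 2 has gradient $-b-x_2$. Accordingly, extend the plan repeatedly by Step 1, with $(i,b)$ running through the cycle
$$(1,1),\quad(2,-1),\quad(1,-1),\quad(2,1),\quad\dots$$
and with $\varepsilon=\pi2^{-m-1}$ in the $m$-th extension, for $m\ge1$.

For each extension, run $G^0$ and the corresponding hybrid process with the same seed and noise. They coincide before the extension begins. If the previous parking succeeded in $G^0$, the active player receives the same signals in both processes during the extension, and so has the same idle path afterwards. Hence the probability in $G^0$ that the previous parking succeeds and the $m$-th fails is at most $\pi2^{-m-1}$.

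With probability at least $\pi/2$, all parkings therefore succeed. On this event, in every round after the initial plan, the player who is receiving nothing plays an action of absolute value at least $2/3$. Each player receives all its outstanding signals infinitely often, so every delay is finite. ∎
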